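\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\MM}{\mathbb M}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\Sn}{\mathfrak S_n}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ED}[1]{\textup{(ED$_{#1}$)}}

\title{Entropic Assignment Problem with Nonlinear Functional Cost:\\
Swap Dynamics and the Sinkhorn--Frank--Wolfe Flow}
\author{Claude}
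\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider entropic optimal transport with a nonlinear functional cost when the mass consists of $n$ indivisible vehicles. A plan is then a permutation, and it evolves by random exchanges of two destinations. We prove that the free energy of this swap dynamics decays at a rate independent of $n$ if and only if the macroscopic problem has a unique minimizer and the Sinkhorn--Frank--Wolfe flow dissipates its energy exponentially. The cost only needs a bounded and Lipschitz derivative, and the constants in both directions are independent of the number and position of the sites. In particular, every convex cost of this kind, however strong, gives a modified logarithmic Sobolev inequality that is uniform in $n$. As an application, a congestion-averse fleet of $n$ drones reaches equilibrium after $O(n\log n)$ pairwise exchanges.
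\end{abstract}

\section{Introduction}

Optimal transport looks for the cheapest coupling of two probability measures \cite{Villani}. An entropic penalty turns it into a Schr\"odinger problem \cite{Leonard}, which can be solved by Sinkhorn scaling \cite{Cuturi}. To model congestion in fleets of unmanned aerial vehicles (UAVs), Kazeykina, Ren, Wang and Zhang \cite{KRWZ} added a convex functional of the coupling and studied
\begin{equation}\label{eq:problem}
V_\star=\inf_{\pi\in\Pi(\mu,\nu)}V(\pi),\qquad V(\pi)=F(\pi)+H(\pi\,\|\,R).
\end{equation}
Their Sinkhorn--Frank--Wolfe (SFW) flow moves a coupling toward its entropic best response, and they proved that $V-V_\star$ decays exponentially along it.

This flow splits mass, which a fleet cannot do. With $n$ vehicles at $x_1,\dots,x_n$ and $n$ landing slots at $y_1,\dots,y_n$, the available plans are
\[
\pi_\sigma=\frac1n\sum_{i=1}^n\delta_{(x_i,y_{\sigma(i)})},\qquad\sigma\in\Sn,
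\]
and the smallest feasible change is a swap of two destinations. The counterpart of \eqref{eq:problem} is a problem over laws $\MM$ on the symmetric group $\Sn$:
\begin{equation}\label{eq:fleet}
\inf_{\MM}V_n(\MM),\qquad V_n(\MM)=\E_\MM F(\pi_\sigma)+\frac1nH(\MM\,\|\,\mathrm{Unif}).
\end{equation}
Here and below the linear transport cost is included in $F$, so that $R=\mu\otimes\nu$. Random swaps accepted by the Metropolis rule decrease $V_n$. We ask whether the exponential convergence of the SFW flow implies that of the swaps, at a rate that does not deteriorate as the fleet grows.

Our main contribution is to show that, once uniqueness of the minimizer is included, the two properties are equivalent. This holds without convexity or smallness of $F$, although the swap dynamics never solves a transport problem and is not a discretization of the SFW flow. For convex $F$, the inequality of \cite{KRWZ} therefore gives a uniform rate for every fleet. For nonconvex $F$, the equivalence locates exactly where the uniform rate is lost.

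The closest results concern mean-field diffusions without marginal constraints. For convex energies, Chen, Ren and Wang \cite{CRW} proved a logarithmic Sobolev inequality with a bounded defect. Inequalities that are tight and uniform in the number of particles were then obtained by Wang \cite{Wang} and by Chewi, Nitanda and Zhang \cite{CNZ}. Delgadino, Gvalani, Pavliotis and Smith \cite{DGPS} showed that a uniform inequality implies its mean-field version, and conjectured the converse. Sufficient conditions beyond convexity are given in \cite{Monmarche,BBD}. In all these models the particles become independent when the interaction is frozen, which is false for permutations. Diffusions that preserve two marginals are studied in \cite{CLP,SZ}, at the mean-field level.

On $\Sn$, uniform entropy decay for $F=0$ is due to Gao and Quastel \cite{GQ} and Goel \cite{Goel}. For linear $F$, see \cite{Mukherjee} for the limit $n\to\infty$ and \cite{JS,Zhong} for other samplers. We need the linear case as an ingredient and include a short proof of it. Our subject is the nonlinear case, where phase transitions can occur, and for which we know of no earlier uniform estimate on permutations, even under convexity.

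The link between the two dynamics is an integration by parts formula. It expresses the difference between $\pi_\sigma$ and its Sinkhorn best response through single swaps, by solving a Poisson equation for one vehicle. Deriving approximate mean-field equations from exchangeable pairs is an idea of Chatterjee \cite{Chatterjee}, and the auxiliary chain in our formula is a relative of the moving hole of \cite{JS}. As in \cite{Wang}, we then combine a defective inequality with a Poincar\'e inequality. Rothaus' lemma \cite{Rothaus}, which does this for diffusions, does not apply to entropy production by jumps, so we prove a substitute.

Section~\ref{sec:main} defines the two dynamics and states the results. Section~\ref{sec:uav} applies them to UAV relocation and to attractive costs. The proofs of the main results are in Section~\ref{sec:proofs}.

\subsection{Notation}

\noindent\textbf{Fleets and couplings: } We take $n\ge2$, $\mu=\frac1n\sum_i\delta_{x_i}$ and $\nu=\frac1n\sum_j\delta_{y_j}$. Points may be repeated. The finite sets $\mathcal X,\mathcal Y$ are the supports of $\mu,\nu$, the set of couplings is $\Pi=\Pi(\mu,\nu)$, and $R=\mu\otimes\nu$. For a function $\psi$ on $\mathcal X\times\mathcal Y$ we write $\psi_{ij}=\psi(x_i,y_j)$ and $\langle\psi,P\rangle=\int\psi\,dP$. The norm $\|P-Q\|$ is the total mass of $|P-Q|$, and $\|\psi\|_p$ is the norm of $L^p(R)$.

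\smallskip
\noindent\textbf{Swaps: } We write $[n]=\{1,\dots,n\}$ and $\sigma_i=\sigma(i)$. The permutation $\sigma^{ik}$ is obtained from $\sigma$ by exchanging $\sigma_i$ and $\sigma_k$. For $U:\Sn\to\mathbb R$,
\[
\nabla_{ik}U(\sigma)=U(\sigma^{ik})-U(\sigma),\qquad\Gamma(U)=\frac1n\sum_{i,k=1}^n(\nabla_{ik}U)^2.
\]

\noindent\textbf{Entropy and information: } $H(\cdot\,\|\,\cdot)$ is the relative entropy, and $\Psi(a,b)=(a-b)(\log a-\log b)$. For laws $\MM=f\PP$ on $\Sn$ we set
\[
I(\MM\,\|\,\PP)=\sum_{i=1}^nI_i,\qquad I_i=\frac1n\sum_{k=1}^n\E_\PP\,\Psi\bigl(f(\sigma),f(\sigma^{ik})\bigr).
\]

\section{Main Results}\label{sec:main}

We make one standing assumption on the cost.

\begin{assumption}\label{ass:F}
The functional $F:\Pi\to\mathbb R$ has a linear derivative $\phi_P=\frac{\delta F}{\delta\pi}(P,\cdot)$, meaning that
\[
F(Q)-F(P)=\int_0^1\langle\phi_{P+s(Q-P)},Q-P\rangle\,ds,\qquad P,Q\in\Pi.
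\]
For some $L>0$ and all $P,Q\in\Pi$,
\[
\|\phi_P\|_\infty\le L,\qquad\|\phi_P-\phi_Q\|_\infty\le L\|P-Q\|.
\]
\end{assumption}

\begin{remark}
In \cite{KRWZ} the derivative has bounded oscillation and is $W_1$-Lipschitz on a bounded domain. After normalizing $\phi_P$ to vanish at a fixed point, this implies Assumption~\ref{ass:F}. A reference measure proportional to $e^{-c/\varepsilon}\mu\otimes\nu$ with $c$ bounded is covered by adding $\varepsilon^{-1}\langle c,\pi\rangle$ to $F$.
\end{remark}

\noindent\textbf{Macroscopic dynamics (SFW flow): } For $P\in\Pi$, let $T(P)$ be the minimizer over $\Pi$ of $\langle\phi_P,\cdot\rangle+H(\cdot\,\|\,R)$. It is given by Sinkhorn scaling:
\begin{equation}\label{eq:T}
\frac{dT(P)}{dR}(x,y)=\exp\bigl(a_P(x)+b_P(y)-\phi_P(x,y)\bigr).
\end{equation}
The SFW flow is $\dot P_t=T(P_t)-P_t$. It is well posed because $T$ is Lipschitz (Lemma~\ref{lem:scaling}), and it preserves positivity of the density. By \eqref{eq:T}, the derivative of $V$ along $\Pi$ at a coupling $P$ with positive density is represented by $\log(dP/dT(P))$. This gives the dissipation identity of \cite[Theorem~2.9]{KRWZ}, which does not use convexity:
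\begin{equation}\label{eq:EDI}
\frac d{dt}V(P_t)=-\cD(P_t),\qquad\cD(P):=H(P\,\|\,T(P))+H(T(P)\,\|\,P).
\end{equation}
Note that $\cD(P)=+\infty$ if the density of $P$ vanishes somewhere.

\begin{definition}
For $\lambda>0$, condition \ED{\lambda} holds if $V$ has a unique minimizer $\pi^\star$ and
\[
\cD(P)\ge\lambda\bigl(V(P)-V_\star\bigr)\qquad\text{for all }P\in\Pi.
\]
\end{definition}

By \eqref{eq:EDI}, this inequality says that $V(P_t)-V_\star\le e^{-\lambda t}(V(P_0)-V_\star)$ for every $P_0$ with positive density. The next proposition collects what we need about the macroscopic problem. Part (ii) is from \cite{KRWZ}, and part (iii) follows the argument of Otto and Villani \cite{OV}.

\begin{proposition}\label{prop:macro}
Let Assumption~\ref{ass:F} hold.
\begin{enumerate}
\item[(i)] Every minimizer of $V$ is a fixed point of $T$.
\item[(ii)] If $F$ is convex, then \ED{1} holds.
\item[(iii)] If \ED{\lambda} holds, then every $P\in\Pi$ with positive density satisfies
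\[
\|P-\pi^\star\|^2\le\frac4\lambda\bigl(V(P)-V_\star\bigr),\qquad
H(P\,\|\,\pi^\star)\le\frac{\lambda+2L}{\lambda^2}\,\cD(P).
\]
\end{enumerate}
\end{proposition}

\noindent\textbf{Microscopic dynamics (swaps): } The minimizer of \eqref{eq:fleet} is the Gibbs law $\PP(\sigma)\propto e^{-nF(\pi_\sigma)}$, and
\[
V_n(\MM)-V_n(\PP)=\frac1nH(\MM\,\|\,\PP).
\]
In the swap dynamics, each unordered pair $\{i,k\}$ proposes an exchange at rate $1/n$. The proposal is accepted with probability $\min\{1,\PP(\sigma^{ik})/\PP(\sigma)\}$. Each vehicle thus takes part in about one proposal per unit of time. Let $\MM_t$ be the law at time $t$, and let $\kappa_n$ be the largest constant such that
\[
V_n(\MM_t)-V_n(\PP)\le e^{-\kappa_nt}\bigl(V_n(\MM_0)-V_n(\PP)\bigr)\qquad\text{for all }\MM_0\text{ and }t\ge0.
\]
In other words, $\kappa_n$ is the modified logarithmic Sobolev constant of the chain.

The two dissipations are related for every $F$: a fleet that produces little entropy has a best response that is almost stationary for the SFW flow.

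\begin{proposition}[Comparison of the dissipations]\label{prop:compare}
Let Assumption~\ref{ass:F} hold. There is a constant $C$, depending only on $L$, such that every law $\MM$ on $\Sn$ satisfies
\[
\E_\MM\,\cD\bigl(T(\pi_\sigma)\bigr)\le\frac Cn\bigl(1+I(\MM\,\|\,\PP)\bigr).
\]
\end{proposition}

Our main theorem turns this estimate into exponential decay with no error term.

\begin{theorem}[Uniform exponential convergence of the swap dynamics]\label{thm:main}
Let Assumption~\ref{ass:F} and \ED{\lambda} hold. There are $\kappa>0$ and $C<\infty$, depending only on $L$ and $\lambda$, such that $\kappa_n\ge\kappa$. That is,
\begin{equation}\label{eq:decay}
H(\MM_t\,\|\,\PP)\le e^{-\kappa t}H(\MM_0\,\|\,\PP),\qquad t\ge0.
\end{equation}
Moreover, for every $\psi$ with $\|\psi\|_\infty\le1$,
\begin{equation}\label{eq:approx}
\E_{\MM_t}\langle\psi,\pi_\sigma-\pi^\star\rangle^2\le\frac Cn\bigl(1+e^{-\kappa t}H(\MM_0\,\|\,\PP)\bigr).
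\end{equation}
In particular, if $F$ is convex, both bounds hold with constants depending only on $L$.
\end{theorem}

The theorem is not asymptotic, and the $2n$ points may all be distinct. For the converse we let the fleet grow over a fixed macroscopic problem. If $\mu$ and $\nu$ are finitely supported with rational weights, let $\mathcal N$ be the set of $n\ge2$ for which $n\mu$ and $n\nu$ are integer valued. Each $n\in\mathcal N$ determines a fleet up to labelling.

\begin{theorem}[Necessity of the SFW inequality]\label{thm:converse}
Let $\mu,\nu$ be finitely supported with rational weights, and let Assumption~\ref{ass:F} hold. If $\kappa_n\ge\kappa>0$ for infinitely many $n\in\mathcal N$, then \ED{\lambda} holds with $\lambda=\kappa/C$, where $C$ depends only on $L$.
\end{theorem}

The two theorems give a dichotomy. Either \ED{\lambda} holds for some $\lambda>0$ and $\inf_{n\in\mathcal N}\kappa_n>0$, or it fails for all $\lambda>0$ and $\kappa_n\to0$.

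\begin{remark}
The proof gives a very poor dependence of $\kappa$ on $L$, and we have not tried to optimize it. An exponential loss cannot be avoided. For $n=3$, take the linear cost equal to $L$ on the pairs $(i,i-1)$ modulo $3$ and to zero elsewhere. The two optimal permutations are both even, and every odd one has $nF=L$, so $\kappa_3=O(e^{-L})$.
\end{remark}

\section{Application to UAV Relocation}\label{sec:uav}

\subsection{Congestion-Averse Fleets}

In the model of \cite{KRWZ}, the points $x_i$ and $y_j$ specify a time and a place, and a flight from $x$ to $y$ uses an energy $c(x,y)$. Space-time is divided into cells. Let $B_a$ be the set of pairs $(x,y)$ whose flight meets cell $a$. With a convex penalty $f_p$ and an entropic parameter $\varepsilon$, the cost is
\[
F(\pi)=\frac1\varepsilon\Bigl(\langle c,\pi\rangle+\sum_af_p\bigl(\pi(B_a)\bigr)\Bigr),\qquad
\phi_\pi=\frac1\varepsilon\Bigl(c+\sum_af_p'\bigl(\pi(B_a)\bigr)\mathbf 1_{B_a}\Bigr).
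\]
Suppose that $|c|\le c_0$ on $\mathcal X\times\mathcal Y$, that $|f_p'|,|f_p''|\le c_1$ on $[0,1]$, and that each flight meets at most $\Delta$ cells. The first condition requires every vehicle to be able to reach every slot; forbidden pairs are not covered by our results. Assumption~\ref{ass:F} then holds with $L=(c_0+c_1\Delta)/\varepsilon$. The discontinuity of the indicators causes no difficulty.

Theorem~\ref{thm:main} applies at every $\varepsilon>0$ and every strength of the congestion penalty. Proposals occur at total rate $(n-1)/2$, and $H(\MM_0\,\|\,\PP)\le\log n!+2Ln$. By Pinsker's inequality, the fleet is within $\delta$ of $\PP$ in total variation after $O(n\log(n/\delta))$ proposals on average, from any initial assignment.

From a uniformly random assignment we have $H(\MM_0\,\|\,\PP)\le2Ln$. Then \eqref{eq:approx} controls the load of each cell:
\[
\E_{\MM_t}\bigl|\pi_\sigma(B_a)-\pi^\star(B_a)\bigr|^2\le C\Bigl(e^{-\kappa t}+\frac1n\Bigr).
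\]
A proposal involves only the cells met by four flights, so it costs $O(\Delta)$ operations. For fixed $L$ and $\Delta$ the total work is nearly linear in $n$, whereas one dense Sinkhorn iteration between $n$ distinct sites costs order $n^2$. The plan is a feasible assignment at all times.

\subsection{Attractive Interactions}

If vehicles gain from sharing a route, $F$ is no longer convex. For smooth costs, our condition reduces to a check on the best response map.

\begin{proposition}\label{prop:criterion}
In the setting of Theorem~\ref{thm:converse}, suppose that $F$ is of class $C^2$ on $\Pi$. Then $\inf_{n\in\mathcal N}\kappa_n>0$ if and only if $T$ has exactly one fixed point and the Hessian of $V$ along $\Pi$ is positive definite there.
\end{proposition}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:converse}, it suffices to compare the stated condition with \ED{\lambda}. The function $\cD$ is lower semicontinuous on the compact set $\Pi$ and vanishes exactly at the fixed points of $T$. Under \ED{\lambda}, the only fixed point is $\pi^\star$, and the quadratic growth in Proposition~\ref{prop:macro}(iii) makes the Hessian positive definite.

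Conversely, a unique fixed point is the unique minimizer $\pi^\star$. Outside any neighbourhood of $\pi^\star$, the function $\cD$ is bounded away from zero and $V$ is bounded. Near $\pi^\star$, the gradient of $V$ along $\Pi$ satisfies $|\nabla V(P)|^2=O(\|\log(dP/dT(P))\|_2^2)=O(\cD(P))$. A positive definite Hessian gives $V-V_\star=O(|\nabla V|^2)$ there.
\end{proof}

For example, let $\mu=\nu$ be uniform on $\{-1,1\}$, and let $F(\pi)=-\beta m^2/2$ with $m=\int xy\,d\pi$. Couplings are parametrized by $m$, the best response is $m\mapsto\tanh(\beta m)$, and $V''(0)=1-\beta$. The rate is therefore uniform exactly when $\beta<1$. At $\beta=1$ the function $V$ is still strictly convex, but $\kappa_n\to0$.

\section{Proof of the Main Results}\label{sec:proofs}

Unless stated otherwise, $C$ and the constants implicit in $O(\cdot)$ depend only on $L$ and may change from line to line. Since $I(\MM\,\|\,\PP)=\infty$ unless $\MM$ has full support, we assume full support when proving upper bounds in terms of $I$.

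\subsection{Proof of Lemmas and Propositions}

We call a law $\PP$ on $\Sn$ \emph{tame} if $\PP(\sigma^{ik})\le e^{4L}\PP(\sigma)$ for all $\sigma,i,k$. The Gibbs law is tame because $\|\pi_{\sigma^{ik}}-\pi_\sigma\|\le4/n$. We first record three facts about a tame law $\PP$ and $\MM=f\PP$.

Along the swap dynamics associated with $\PP$, with $\MM_t=f_t\PP$,
\begin{equation}\label{eq:generator}
\frac d{dt}\E_{\MM_t}U=-\frac1{4n}\sum_{\sigma,i,k}\min\{\PP(\sigma),\PP(\sigma^{ik})\}\,\nabla_{ik}f_t\,\nabla_{ik}U.
\end{equation}
The derivative of $H(\MM_t\,\|\,\PP)$ is the same expression with $U=\log f_t$. Hence
\begin{equation}\label{eq:production}
\tfrac14e^{-4L}I(\MM_t\,\|\,\PP)\le-\frac d{dt}H(\MM_t\,\|\,\PP)\le\tfrac14I(\MM_t\,\|\,\PP).
\end{equation}
Next, $(a-b)^2\le(a+b)\Psi(a,b)$, and $(\nabla_{ik}U)^2$ is invariant under $\sigma\mapsto\sigma^{ik}$. Tameness and the Cauchy--Schwarz inequality give
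\begin{equation}\label{eq:CS}
\frac1n\sum_k\E_\PP|\nabla_{ik}f\,\nabla_{ik}U|\le C\sqrt{I_i}\,\Bigl(\frac1n\sum_k\E_\MM(\nabla_{ik}U)^2\Bigr)^{1/2}.
\end{equation}
Finally, let $\omega(t)=\min\{t_+,t_+^2\}$, so that $\omega(s+t)\le4\omega(s)+4\omega(t)$. For $a\ge b$ we have $\frac12a\,\omega(\log\frac ab)\le\Psi(a,b)\le a\,\omega(\log\frac ab)$. Orienting each swap in the direction in which $f$ decreases, we obtain
\begin{equation}\label{eq:omega}
C^{-1}I(\MM\,\|\,\PP)\le\frac1n\sum_{i,k}\E_\MM\,\omega(-\nabla_{ik}\log f)\le C\,I(\MM\,\|\,\PP).
\end{equation}

For a real $n\times n$ matrix $\phi$, Sinkhorn's theorem provides a unique matrix $\mathsf S(\phi)$ of the form $e^{a_i+b_j-\phi_{ij}}$ whose rows and columns all have average $1$. The density of $T(P)$ is $\mathsf S(\phi_P)$. The following estimates are standard.

\begin{lemma}[Bounds on the scaling]\label{lem:scaling}
If $\|\phi\|_\infty,\|\phi'\|_\infty\le L$, then
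\[
\|\log\mathsf S(\phi)\|_\infty\le4L,\qquad\|\log\mathsf S(\phi)-\log\mathsf S(\phi')\|_\infty\le C\|\phi-\phi'\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $r=\mathsf S(\phi)$. Averaging $e^{-4L}r_{il}r_{kj}\le r_{ij}r_{kl}\le e^{4L}r_{il}r_{kj}$ over $k,l$ gives the first bound. By Birkhoff's theorem (see \cite{FL}), these cross-ratio bounds imply $\osc\log(re^b)\le\tanh(L)\osc b$ for every vector $b$, and likewise for the transpose of $r$.

Write $r'=\mathsf S(\phi')$ as $r'_{ij}=r_{ij}e^{a_i+b_j+\phi_{ij}-\phi'_{ij}}$, and let $\delta=\|\phi-\phi'\|_\infty$. The row constraints give $\osc a\le\tanh(L)\osc b+2\delta$. The column constraints give the same bound with $a$ and $b$ exchanged. Thus $\osc\log(r'/r)\le C\delta$. Since $r$ and $r'$ have the same sum, zero lies between the minimum and the maximum of $\log(r'/r)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:macro}]
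Assumption~\ref{ass:F} gives
\begin{equation}\label{eq:taylor}
|F(Q)-F(P)-\langle\phi_P,Q-P\rangle|\le\tfrac L2\|Q-P\|^2.
\end{equation}
By \eqref{eq:T}, for $P,Q\in\Pi$,
\begin{equation}\label{eq:tilt}
H(Q\,\|\,T(P))=\langle\phi_P,Q\rangle+H(Q\,\|\,R)+\text{a term independent of }Q.
\end{equation}

(i) Let $P$ be a minimizer and $Q\in\Pi$. Convexity of the entropy and \eqref{eq:taylor} give
\[
0\le V(P+t(Q-P))-V(P)\le t\bigl(\langle\phi_P,Q-P\rangle+H(Q\,\|\,R)-H(P\,\|\,R)\bigr)+2Lt^2.
\]
Dividing by $t$ and letting $t\downarrow0$ shows that $P=T(P)$.

(ii) The function $V$ is continuous and strictly convex, so it has a unique minimizer $\pi^\star$. By \eqref{eq:tilt} and convexity of $F$,
\[
\cD(P)\ge H(P\,\|\,T(P))-H(\pi^\star\,\|\,T(P))\ge V(P)-V_\star.
\]

(iii) Run the flow from $P$ and set $v_t=V(P_t)-V_\star$. Then $v_t\to0$, so $P_t\to\pi^\star$ by compactness and uniqueness. Pinsker's inequality gives $\|\dot P_t\|^2\le\cD(P_t)$, hence $-\dot v_t=\cD(P_t)\ge\sqrt{\lambda v_t}\,\|\dot P_t\|$. Integration yields $\|P-\pi^\star\|\le2\sqrt{v_0/\lambda}$. Using $\pi^\star=T(\pi^\star)$ in \eqref{eq:tilt}, together with \eqref{eq:taylor}, we conclude that
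\[
H(P\,\|\,\pi^\star)\le v_0+\tfrac L2\|P-\pi^\star\|^2\le\Bigl(1+\frac{2L}\lambda\Bigr)\frac{\cD(P)}\lambda.\qedhere
\]
\end{proof}

Let $r^\sigma$ be the density of $T(\pi_\sigma)$. By Lemma~\ref{lem:scaling}, a swap changes $r^\sigma$ and $\log r^\sigma$ by $O(1/n)$ in the supremum norm. The potentials in \eqref{eq:T} cancel in cross ratios, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:ratio}
\frac{\PP(\sigma^{ik})}{\PP(\sigma)}=\frac{r^\sigma_{i\sigma_k}\,r^\sigma_{k\sigma_i}}{r^\sigma_{i\sigma_i}\,r^\sigma_{k\sigma_k}}\;e^{O(1/n)}.
\end{equation}
For $g:[n]\to\mathbb R$ we write $|g|_p=(\frac1n\sum_j|g(j)|^p)^{1/p}$. A family $(\psi^\sigma)_{\sigma\in\Sn}$ of functions on $\mathcal X\times\mathcal Y$ is called \emph{$\ell$-regular} if $\|\psi^\sigma\|_\infty\le\ell$ and $\|\psi^{\sigma^{ik}}-\psi^\sigma\|_\infty\le\ell/n$ for all $\sigma,i,k$.

\begin{lemma}[Integration by parts]\label{lem:ibp}
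Let Assumption~\ref{ass:F} hold.
\begin{enumerate}
\item[(i)] Fix $i$. Let $\psi^\sigma:[n]\to\mathbb R$ satisfy $\|\psi^{\sigma^{ik}}-\psi^\sigma\|_\infty\le\ell/n$ for all $\sigma,k$, and set $\bar\psi^\sigma=\frac1n\sum_jr^\sigma_{ij}\psi^\sigma(j)$. There is a function $\varrho$ on $\Sn$, with
\[
|\varrho(\sigma)|\le\frac Cn\bigl(\ell+|\psi^\sigma(\sigma_i)|+|\psi^\sigma|_1\bigr),
\]
such that every law $\MM$ of full support satisfies
\[
\bigl|\E_\MM[\psi^\sigma(\sigma_i)-\bar\psi^\sigma-\varrho(\sigma)]\bigr|
\le C\sqrt{I_i}\,\Bigl(\E_\MM\bigl[\psi^\sigma(\sigma_i)^2+|\psi^\sigma|_2^2\bigr]+\frac{\ell^2}{n^2}\Bigr)^{1/2}.
\]
\item[(ii)] For every $\ell$-regular family and every such $\MM$,
\[
n\bigl|\E_\MM\langle\psi^\sigma,\pi_\sigma-T(\pi_\sigma)\rangle\bigr|
\le C\ell+C\sqrt{I(\MM\,\|\,\PP)}\,\bigl(n\E_\MM\langle(\psi^\sigma)^2,\pi_\sigma+R\rangle+\ell^2\bigr)^{1/2}.
\]
\end{enumerate}
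\end{lemma}

\begin{proof}
Part (ii) follows by applying (i) to each row of $\psi^\sigma$, summing over $i$ and using the Cauchy--Schwarz inequality. We prove (i).

\emph{Step 1: a Poisson equation.} Define an operator on functions on $[n]$ by
\[
B_\sigma g(j)=\frac1n\sum_kr^\sigma_{kj}\,g(\sigma_k).
\]
Both marginal constraints hold for $r^\sigma$, and $\sigma$ is a bijection. Hence the matrix of $B_\sigma$ is doubly stochastic for every $\sigma$. Its entries lie in $[e^{-4L}/n,e^{4L}/n]$. If $w$ has zero average, then so does $B_\sigma w$, and
\[
|B_\sigma w|_1\le(1-e^{-4L})|w|_1,\qquad\|B_\sigma w\|_\infty\le e^{4L}|w|_1.
\]
The equation $h-B_\sigma h=w$ therefore has a unique solution with zero average, namely $h=\sum_{m\ge0}B_\sigma^mw$, and
\begin{equation}\label{eq:poisson}
|h(j)|\le|w(j)|+C|w|_1.
\end{equation}
The function $w^\sigma(j)=r^\sigma_{ij}(\psi^\sigma(j)-\bar\psi^\sigma)$ has zero average. Let $h^\sigma$ be the corresponding solution, so that $|h^\sigma(j)|\le C(|\psi^\sigma(j)|+|\psi^\sigma|_1)$. Evaluating the equation at $j=\sigma_i$ gives the exact identity
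\begin{equation}\label{eq:identity}
\psi^\sigma(\sigma_i)-\bar\psi^\sigma=\frac1n\sum_kq_k(\sigma)\bigl(h^\sigma(\sigma_i)-h^\sigma(\sigma_k)\bigr),\qquad
q_k(\sigma)=\frac{r^\sigma_{k\sigma_i}}{r^\sigma_{i\sigma_i}}.
\end{equation}

\emph{Step 2: dependence on $\sigma$.} Fix $k$, and write $\sigma'=\sigma^{ik}$ and $N_k=|\psi^\sigma(\sigma_i)|+|\psi^\sigma(\sigma_k)|+|\psi^\sigma|_1$. We have
\[
(\mathrm{Id}-B_{\sigma'})(h^{\sigma'}-h^\sigma)=w^{\sigma'}-w^\sigma+(B_{\sigma'}-B_\sigma)h^\sigma.
\]
Since $r^{\sigma'}-r^\sigma=O(1/n)$, and $\sigma'$ differs from $\sigma$ only at $i$ and $k$,
\[
|w^{\sigma'}(j)-w^\sigma(j)|\le\frac Cn\bigl(\ell+|\psi^\sigma(j)|+|\psi^\sigma|_1\bigr),\qquad
\|(B_{\sigma'}-B_\sigma)h^\sigma\|_\infty\le\frac CnN_k.
\]
By \eqref{eq:poisson}, the quantity $d_k=h^{\sigma'}(\sigma_k)-h^\sigma(\sigma_k)$ satisfies $|d_k|\le C(\ell+N_k)/n$. Set $U(\sigma)=h^\sigma(\sigma_i)$. As $\sigma'_i=\sigma_k$,
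\begin{equation}\label{eq:gradU}
h^\sigma(\sigma_i)-h^\sigma(\sigma_k)=-\nabla_{ik}U+d_k,\qquad|\nabla_{ik}U|\le C(N_k+\ell/n).
\end{equation}

\emph{Step 3: approximate reversibility.} We have $q_k(\sigma')=r^{\sigma'}_{k\sigma_k}/r^{\sigma'}_{i\sigma_k}$. So \eqref{eq:ratio} gives
\[
\PP(\sigma')q_k(\sigma')=\PP(\sigma)q_k(\sigma)\,e^{O(1/n)}.
\]
Define $\tilde q_k$ by $2\PP(\sigma)\tilde q_k(\sigma)=\PP(\sigma)q_k(\sigma)+\PP(\sigma')q_k(\sigma')$. Then $\tilde q_k=q_k+O(1/n)$, and $\PP\tilde q_k$ is invariant under the swap. By \eqref{eq:identity} and \eqref{eq:gradU},
\[
\psi^\sigma(\sigma_i)-\bar\psi^\sigma=-\frac1n\sum_k\tilde q_k\nabla_{ik}U+\varrho,\qquad
\varrho=\frac1n\sum_k\bigl(q_kd_k+(\tilde q_k-q_k)\nabla_{ik}U\bigr).
\]
The function $\varrho$ obeys the stated bound. For $\MM=f\PP$, the invariance gives
\[
-\E_\MM[\tilde q_k\nabla_{ik}U]=\tfrac12\E_\PP[\tilde q_k\,\nabla_{ik}f\,\nabla_{ik}U].
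\]
We conclude by \eqref{eq:CS} and \eqref{eq:gradU}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Fix $\sigma$ and set $Q=T(\pi_\sigma)$. Let $z$ be the density of $T(Q)-Q$ with respect to $R$. By \eqref{eq:T} and Lemma~\ref{lem:scaling},
\begin{equation}\label{eq:Dz}
\cD(Q)=\langle\phi_{\pi_\sigma}-\phi_Q,zR\rangle,\qquad\cD(Q)\ge e^{-4L}\|z\|_2^2.
\end{equation}
We want to rewrite the first expression as a test of $\pi_\sigma-Q$. For smooth $F$ this is the symmetry of the Hessian. We use finite differences instead, with steps that shrink near the boundary point $\pi_\sigma$ of $\Pi$.

Let $P_s=(1-s)\pi_\sigma+sQ$, whose density is at least $se^{-4L}$. For a parameter $\tau\in(0,1)$ and integers $m\ge0$, set
\[
s_m=4^{-m},\qquad t_m=\tau2^{-m},\qquad\theta_m=\frac{e^{-4L}2^{-m}}{16\tau}.
\]
Define $z_m$ by truncating $z$ to $[-\theta_m,\theta_m]$ and then applying the centering map
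\[
g\longmapsto g-\int g(x,\cdot)\,\mu(dx)-\int g(\cdot,y)\,\nu(dy)+\int g\,dR.
\]
This map fixes $z$ and has norm at most $4$ on $L^1(R)$ and on $L^\infty(R)$. Therefore
\[
t_m\|z_m\|_\infty\le e^{-4L}s_{m+1},\qquad\|z_m\|_1\le4\|z\|_2,\qquad
\|z-z_m\|_1\le\frac{4\|z\|_2^2}{\theta_m}\le C\tau2^m\|z\|_2^2.
\]
In particular $P_s^m:=P_s+t_mz_mR$ belongs to $\Pi$ for $s\in[s_{m+1},s_m]$.

By \eqref{eq:Dz}, $\cD(Q)=\sum_{m\ge0}\langle\phi_{P_{s_{m+1}}}-\phi_{P_{s_m}},zR\rangle$. In the $m$th term the difference of derivatives is bounded by $2Ls_m$, so replacing $z$ by $z_m$ costs at most $C\tau2^{-m}\|z\|_2^2$. By \eqref{eq:taylor}, an error of the same size is made in replacing $\langle\phi_{P_s},z_mR\rangle$ by $t_m^{-1}(F(P_s^m)-F(P_s))$ at $s=s_m$ and $s=s_{m+1}$. Moreover,
\[
\frac d{ds}\bigl(F(P^m_s)-F(P_s)\bigr)=\langle\phi_{P^m_s}-\phi_{P_s},Q-\pi_\sigma\rangle.
\]
Summing over $m$, we obtain
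\begin{equation}\label{eq:test}
\cD(Q)\le\langle\psi^\sigma,\pi_\sigma-Q\rangle+C\tau\|z\|_2^2,\qquad
\psi^\sigma=\sum_{m\ge0}\frac1{t_m}\int_{s_{m+1}}^{s_m}(\phi_{P_s^m}-\phi_{P_s})\,ds.
\end{equation}
Using \eqref{eq:Dz}, fix $\tau$, depending only on $L$, so that the error term is at most $\cD(Q)/2$.

The Lipschitz bound on $\phi$ gives $\|\psi^\sigma\|_\infty\le4L\|z\|_2$, which is at most $C\min\{1,\sqrt{\cD(Q)}\}$. By Lemma~\ref{lem:scaling}, a swap changes the densities of $Q$ and $T(Q)$ by $O(1/n)$. The truncation levels do not depend on $\sigma$, so the same holds for each $z_m$. Thus $P_s$ and $P_s^m$ move by $O(1/n)$ in norm, uniformly in $m$ and $s$, and $\psi^\sigma$ moves by at most $\frac Cn\sum_ms_m/t_m\le C/n$. The family $(\psi^\sigma)$ is therefore $C$-regular.

Let $X=n\E_\MM\cD(T(\pi_\sigma))$ and $I=I(\MM\,\|\,\PP)$. Lemma~\ref{lem:ibp}(ii) and \eqref{eq:test} give $X\le C+C\sqrt{I(X+1)}$. Hence $X\le C(1+I)$.
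\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We will compare $\PP$ with the Gibbs law of the cost linearized at $\pi^\star$. Three lemmas are needed. The first treats linear costs by the induction on $n$ used in \cite{GQ,Goel}.

\begin{lemma}[Linear costs]\label{lem:linear}
Let $\QQ(\sigma)\propto\exp(-\sum_i\phi_{i\sigma_i})$, where $\|\phi\|_\infty\le L$. Then $H(\MM\,\|\,\QQ)\le C\,I(\MM\,\|\,\QQ)$ for every $\MM$.
\end{lemma}

\begin{proof}
Write $\MM=f\QQ$, $H=H(\MM\,\|\,\QQ)$ and $I=I(\MM\,\|\,\QQ)$. Fix $i$, and set $u_j=n\MM(\sigma_i=j)$ and $g_j=n\QQ(\sigma_i=j)$. The relative entropy of the $i$th marginals is
\[
H_i=\frac1n\sum_j\Bigl(u_j\log\frac{u_j}{g_j}-u_j+g_j\Bigr).
\]
We claim that
\begin{equation}\label{eq:onesite}
H_i\le CI_i+CH/n^2.
\end{equation}
For each $j$, the map $(\sigma,k)\mapsto\sigma^{ik}$ is a bijection from $\{\sigma_i=j\}\times[n]$ onto $\Sn$. Since $\QQ$ is tame, this gives
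\[
e^{-4L}\le g_j\le e^{4L},\qquad b_j:=\sum_k\sum_{\sigma:\sigma_i=j}\QQ(\sigma)f(\sigma^{ik})\le e^{4L}.
\]
The function $\Psi$ is convex and homogeneous of degree one, so $I_i\ge\frac1n\sum_j\Psi(u_j,b_j)$. Let $J=\{j:u_j\le e^{8L+2}\}$. For $j\notin J$ we have $\Psi(u_j,b_j)\ge\frac14u_j\log u_j$, while the $j$th summand in $H_i$ is at most $\frac32u_j\log u_j$. These indices contribute at most $6I_i$.

The indices in $J$ contribute at most $e^{4L}|\psi|_2^2$, where $\psi(j)=(u_j-g_j)\mathbf 1_J(j)$. Note that
\[
|\psi|_2^2=\E_\MM\psi(\sigma_i)-\E_\QQ\psi(\sigma_i),\qquad
\E_\MM\psi(\sigma_i)^2+\E_\QQ\psi(\sigma_i)^2\le C|\psi|_2^2.
\]
Apply Lemma~\ref{lem:ibp}(i) to the linear cost, with $\ell=0$, once with the law $\MM$ and once with $\QQ$. Here $\bar\psi$ does not depend on $\sigma$, so it cancels on subtraction:
\[
|\psi|_2^2\le C\sqrt{I_i}\,|\psi|_2+|\E_\QQ[(f-1)\varrho]|.
\]
Since $\E_\QQ(\sqrt f-1)^2\le H$, the last term is at most
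\[
\sqrt H\,\bigl(2\E_\MM\varrho^2+2\E_\QQ\varrho^2\bigr)^{1/2}\le C\sqrt H\,|\psi|_2/n.
\]
This proves \eqref{eq:onesite}.

Let $\gamma_n$ be the best constant in $H\le\gamma_nI$ over all $n\times n$ matrices with $\|\phi\|_\infty\le L$. It is finite. Indeed, the constant is finite for the uniform law by irreducibility, and $\QQ$ is within a factor $e^{2Ln}$ of that law. Conditioning $\QQ$ on $\sigma_i$ gives a law of the same form with $n-1$ vehicles. For $n\ge3$, the chain rule for entropy therefore yields
\[
H\le H_i+\frac{\gamma_{n-1}}{n-1}\sum_{a,k\ne i}\E_\QQ\Psi\bigl(f(\sigma),f(\sigma^{ak})\bigr).
\]
Averaging over $i$ and using \eqref{eq:onesite}, we find
\[
\Bigl(1-\frac C{n^2}\Bigr)H\le\Bigl(\frac{n-2}{n-1}\gamma_{n-1}+\frac Cn\Bigr)I.
\]
So $\alpha_n=(n-1)\gamma_n$ satisfies $(1-C/n^2)\alpha_n\le\alpha_{n-1}+C$ for all large $n$. As $\sum n^{-2}<\infty$, we get $\alpha_n\le Cn$.
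\end{proof}

The second lemma is again an argument in the style of \cite{OV}.

\begin{lemma}[Transport of expectations]\label{lem:transport}
Let $\QQ$ be a tame law with $H(\cdot\,\|\,\QQ)\le A\,I(\cdot\,\|\,\QQ)$. Let $\Lambda\ge1$ and $U$ satisfy $\Gamma(\Lambda)+\Gamma(U)\le A\Lambda$. For every $\MM$, with $h=H(\MM\,\|\,\QQ)$,
\[
\bigl|\sqrt{\E_\MM\Lambda}-\sqrt{\E_\QQ\Lambda}\bigr|\le C\sqrt h,\qquad
|\E_\MM U-\E_\QQ U|\le C(h+\E_\MM\Lambda),
\]
where $C$ depends only on $L$ and $A$.
\end{lemma}

\begin{proof}
Run the swap dynamics of $\QQ$ from $\MM$, and let $h(t)$ and $I(t)$ be the entropy and the information at time $t$. By \eqref{eq:production}, $-h'(t)\ge I(t)/C\ge\sqrt{h(t)I(t)}/C$. Hence $\int_0^\infty\sqrt{I(t)}\,dt\le C\sqrt h$. By \eqref{eq:generator} and \eqref{eq:CS},
\[
\Bigl|\frac d{dt}\E_{\MM_t}\Lambda\Bigr|+\Bigl|\frac d{dt}\E_{\MM_t}U\Bigr|\le C\sqrt{I(t)}\,\sqrt{\E_{\MM_t}\Lambda}.
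\]
So $\sqrt{\E_{\MM_t}\Lambda}$ stays within $C\sqrt h$ of its initial value, and $\E_{\MM_t}U$ stays within $C\sqrt h\,(\sqrt{\E_\MM\Lambda}+\sqrt h)$ of its own. Let $t\to\infty$.
\end{proof}

The third lemma removes a defect. Its first step replaces Rothaus' lemma. Its second step combines a weak Poincar\'e inequality \cite{Aida,RW} with the truncation method of \cite{BCLS}. We write $\Ent f=\E[f\log(f/\E f)]$.

\begin{lemma}[Removing the defect]\label{lem:tight}
On a finite probability space with law $\PP$, let
\[
\cE(f,g)=\sum_{\sigma,\sigma'}c_{\sigma\sigma'}\bigl(f(\sigma')-f(\sigma)\bigr)\bigl(g(\sigma')-g(\sigma)\bigr),\qquad c_{\sigma\sigma'}\ge0.
\]
Suppose that, for a constant $A$ and a function $\beta:(0,\infty)\to(0,\infty)$,
\begin{enumerate}
\item[(a)] $\Ent f\le A\,\cE(f,\log f)+A\,\E f$ for all $f>0$;
\item[(b)] $\Var v\le\beta(\delta)\,\cE(v,v)+\delta$ for all $\delta>0$ and all $v$ with values in $[0,1]$.
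\end{enumerate}
Then $\Ent f\le C\,\cE(f,\log f)$ for all $f>0$, where $C$ depends only on $A$ and $\beta$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that (a) implies
\begin{equation}\label{eq:rothaus}
\Ent f\le36A\,\cE(f,\log f)+C_A\Var\sqrt f,
\end{equation}
with $C_A$ depending only on $A$. By homogeneity, assume $\E f=1$. For $s\in\{2,4,8,\dots\}$, let $f_s$ be $f$ truncated to $[e^s,e^{6s}]$, and set
\[
a_s=\E[f_s\mathbf 1_{\{f>e^s\}}]\le1,\qquad G_s=\{3s\le\log f<6s\}.
\]
Suppose $a_s>0$, and define
\[
\rho=2+\frac1s\log\frac1{a_s},\qquad\theta(x)=\int_0^x\min\bigl\{1,(ye^{-2s})^{\rho-1}\bigr\}\,dy,\qquad g=\theta(f_s).
\]
Direct computation gives
\[
0\le\theta'\le1,\qquad x\theta'(x)\le\rho\,\theta(x),\qquad x-e^{2s}\le\theta(x)\le x,\qquad\theta(e^s)\le a_s.
\]
The first two bounds imply $\cE(g,\log g)\le\rho\,\cE(f,\log f_s)$. The last two imply $\E g\le2a_s$. On $G_s$ we have $g\ge f/2$ and
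\[
\log(g/\E g)\ge3s-\log4+\log(1/a_s)\ge\rho s.
\]
Using $t\log t\ge-1$ off $G_s$, we get $\Ent g\ge\frac{\rho s}2\E[f\mathbf 1_{G_s}]-\E g$. Apply (a) to $g$ and multiply by $12/\rho$. This gives
\[
\E[f\log f\,\mathbf 1_{G_s}]\le12A\,\cE(f,\log f_s)+12(A+1)a_s,
\]
which is also true when $a_s=0$.

The sets $G_s$ partition $\{f\ge e^6\}$, and a real number lies in at most three of the intervals $[s,6s]$. Hence $\sum_s\cE(f,\log f_s)\le3\cE(f,\log f)$. Also $\sum_sa_s\le5\E[f\mathbf 1_{\{f>e^2\}}]$, because the terms with $e^{6s}<f$ add up to at most $2f$. Therefore
\[
\E[f\log f\,\mathbf 1_{\{f\ge e^6\}}]\le36A\,\cE(f,\log f)+60(A+1)\E[f\mathbf 1_{\{f>e^2\}}].
\]
Both $f\mathbf 1_{\{f>e^2\}}$ and $(f\log f-f+1)\mathbf 1_{\{f<e^6\}}$ are bounded by a numerical multiple of $(\sqrt f-1)^2$. Since $\E(\sqrt f-1)^2\le2\Var\sqrt f$, we obtain \eqref{eq:rothaus}.

\emph{Step 2.} We prove a Poincar\'e inequality. Let $v$ take values in $[0,1]$, with $p=\PP(v>0)\le\frac12$. We claim that
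\begin{equation}\label{eq:capacity}
\PP(v=1)\le C\,\cE(v,v)+p/8.
\end{equation}
Fix $N$ with $\log N=8(C_A+2)$. If $p\le1/N$, take $f=1+Nv$. Then
\[
\Ent f\ge N\log N\;\PP(v=1)-2Np,\qquad\Var\sqrt f\le Np,\qquad\cE(f,\log f)\le N^2\cE(v,v),
\]
and \eqref{eq:rothaus} gives \eqref{eq:capacity}. If $p>1/N$, use $\PP(v=1)\le\E v^2\le2\Var v$ and (b) with $\delta=1/(16N)$.

Now let $u\ge0$ with $\PP(u>0)\le\frac12$. Set $\Sigma=\sum_{m\in\mathbb Z}4^m\PP(u\ge2^m)$, which is finite. Apply \eqref{eq:capacity} to $v_m=\min\{1,(2^{-m}u-1)_+\}$, multiply by $4^m$ and sum. Since $\sum_m4^m\cE(v_m,v_m)\le\cE(u,u)$, we get $\Sigma/4\le C\cE(u,u)+\Sigma/8$. Thus $\E u^2\le4\Sigma\le C\cE(u,u)$.

Applying this to the positive and negative parts of a function minus its median gives $\Var u\le C\cE(u,u)$ for all $u$. In particular $\Var\sqrt f\le C\cE(\sqrt f,\sqrt f)\le C\cE(f,\log f)$, and \eqref{eq:rothaus} completes the proof.
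\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof, constants depend on $L$ and $\lambda$. By Proposition~\ref{prop:macro}(i), the density of $\pi^\star$ is $r^\star=\mathsf S(\phi_{\pi^\star})$. Let $\QQ(\sigma)\propto\prod_ir^\star_{i\sigma_i}$. This is the Gibbs law of the linear cost $\langle\phi_{\pi^\star},\cdot\rangle$, so Lemma~\ref{lem:linear} applies to it. Define
\[
W=\log\frac\QQ\PP,\qquad\zeta^\sigma=\log\frac{r^\sigma}{r^\star},\qquad
\Lambda(\sigma)=1+n\langle(\zeta^\sigma)^2,\pi_\sigma+R\rangle.
\]
By Lemma~\ref{lem:scaling}, the families $\zeta^\sigma$ and $(\zeta^\sigma)^2$ are $C$-regular. We write $I=I(\MM\,\|\,\PP)$.

\emph{Step 1: the function $\Lambda$ controls the gradients.} By \eqref{eq:ratio}, with $\zeta=\zeta^\sigma$,
\[
\nabla_{ik}W=\zeta_{i\sigma_i}+\zeta_{k\sigma_k}-\zeta_{i\sigma_k}-\zeta_{k\sigma_i}+O(1/n).
\]
A swap affects $\Lambda$ through $\pi_\sigma$ and through $\zeta^\sigma$. It changes $(\zeta^\sigma)^2$ pointwise by at most $C(|\zeta|/n+1/n^2)$, so
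\[
|\nabla_{ik}\Lambda|\le\zeta_{i\sigma_i}^2+\zeta_{k\sigma_k}^2+\zeta_{i\sigma_k}^2+\zeta_{k\sigma_i}^2+C\sqrt{\Lambda/n}.
\]
Squaring, summing and using $\zeta^4\le C\zeta^2$, we obtain
\begin{equation}\label{eq:selfbound}
\Gamma(W)+\Gamma(\Lambda)\le C\Lambda.
\end{equation}

\emph{Step 2: the information controls $\Lambda$.} This is the only step that uses \ED{\lambda}. The densities $r^\sigma$ and $r^\star$ are bounded above and below, so Proposition~\ref{prop:macro}(iii) gives
\[
\langle(\zeta^\sigma)^2,T(\pi_\sigma)+R\rangle\le C\,H(T(\pi_\sigma)\,\|\,\pi^\star)\le C\,\cD(T(\pi_\sigma)).
\]
We bound the mean of the right side by Proposition~\ref{prop:compare}. To replace $T(\pi_\sigma)$ by $\pi_\sigma$ on the left, we apply Lemma~\ref{lem:ibp}(ii) to $(\zeta^\sigma)^2$. The result is $\E_\MM\Lambda\le C(1+I)+C\sqrt{I\,\E_\MM\Lambda}$, hence
\begin{equation}\label{eq:lyapunov}
\E_\MM\Lambda\le C(1+I).
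\end{equation}

\emph{Step 3: a defective inequality.} We have $\log(\MM/\QQ)=\log(\MM/\PP)-W$. Apply Lemma~\ref{lem:linear}, then \eqref{eq:omega} for both $\QQ$ and $\PP$, and then \eqref{eq:selfbound} and \eqref{eq:lyapunov}:
\begin{equation}\label{eq:HQ}
H(\MM\,\|\,\QQ)\le C\,I(\MM\,\|\,\QQ)\le C\bigl(I+\E_\MM\Gamma(W)\bigr)\le C(1+I).
\end{equation}
Lemma~\ref{lem:transport} now gives $|\E_\MM W-\E_\QQ W|\le C(1+I)$ and $\E_\QQ\Lambda\le C(1+I)$. Take $\MM=\PP$, for which $I=0$ and $\E_\PP W=-H(\PP\,\|\,\QQ)\le0$. Since also $\E_\PP W_+\le\E_\PP e^W=1$, we obtain
\begin{equation}\label{eq:static}
H(\PP\,\|\,\QQ)\le C,\qquad\E_\QQ W\le C,\qquad\E_\PP|W|\le C,\qquad\E_\QQ\Gamma(W)\le C.
\end{equation}
For general $\MM$ it follows that
\[
H(\MM\,\|\,\PP)=H(\MM\,\|\,\QQ)+\E_\MM W\le C(1+I).
\]
By homogeneity, this is condition (a) of Lemma~\ref{lem:tight} for $\cE(f,g)=\frac1n\sum_{i,k}\E_\PP[\nabla_{ik}f\,\nabla_{ik}g]$.

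\emph{Step 4: a weak Poincar\'e inequality.} Linearizing Lemma~\ref{lem:linear} at $\MM=\QQ$ gives $\Var_\QQ u\le C\E_\QQ\Gamma(u)$. Let $v$ take values in $[0,1]$, let $1\le N\le M$, and set $\chi=\min\{1,(2-W/M)_+\}$. Where $\chi>0$ we have $\QQ\le e^{2M}\PP$. From the product rule $\nabla_{ik}(\chi v)=\chi(\sigma)\nabla_{ik}v+v(\sigma^{ik})\nabla_{ik}\chi$ and \eqref{eq:static},
\[
\Var_\QQ(\chi v)\le Ce^{2M}\cE(v,v)+CM^{-2}.
\]
On $\{|W|\le N\}$ we have $\chi=1$ and $\PP\le e^N\QQ$. Therefore
\[
\Var_\PP v\le\E_\PP\bigl(v-\E_\QQ[\chi v]\bigr)^2\le e^N\Var_\QQ(\chi v)+\PP(|W|>N)
\le Ce^{N+2M}\cE(v,v)+\frac{Ce^N}{M^2}+\frac CN.
\]
Choosing first $N$ and then $M$ large gives condition (b), with $\beta$ depending only on $L$ and $\lambda$. Lemma~\ref{lem:tight} yields $H(\MM\,\|\,\PP)\le CI$. By \eqref{eq:production} and Gr\"onwall's lemma, \eqref{eq:decay} follows.

\emph{Step 5: approximation of $\pi^\star$.} For $P\in\Pi$ and $\|\psi\|_\infty\le1$, a swap changes $\langle\psi,\pi_\sigma-P\rangle$ by at most $4/n$. Hence
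\begin{equation}\label{eq:Lpsi}
\Lambda_{\psi,P}:=1+n\langle\psi,\pi_\sigma-P\rangle^2\qquad\text{satisfies}\qquad\Gamma(\Lambda_{\psi,P})\le C\Lambda_{\psi,P}
\end{equation}
with a numerical constant. For the linear cost defining $\QQ$, the best response is always $\pi^\star$. Apply Lemma~\ref{lem:ibp}(ii) to this cost, with $\MM=\QQ$ and the $4$-regular family $\langle\psi,\pi_\sigma-\pi^\star\rangle\psi$. It gives $\E_\QQ\Lambda_{\psi,\pi^\star}\le C$. Lemma~\ref{lem:transport} and \eqref{eq:static} then give $\E_\PP\Lambda_{\psi,\pi^\star}\le C$. By Step 4, Lemma~\ref{lem:transport} also applies with $\PP$ as the reference law. So $\E_{\MM_t}\Lambda_{\psi,\pi^\star}\le C(1+H(\MM_t\,\|\,\PP))$, which proves \eqref{eq:approx}.

The statement on convex costs follows from Proposition~\ref{prop:macro}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

As in \cite{DGPS}, we test the microscopic inequality on laws that concentrate at a prescribed macroscopic state. Product laws are not available here, and we use Gibbs laws of linear costs instead.

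\begin{proof}[Proof of Theorem~\ref{thm:converse}]
All limits are taken along those $n\in\mathcal N$ with $\kappa_n\ge\kappa$. For these $n$, \eqref{eq:production} gives
\begin{equation}\label{eq:assumed}
4\kappa\,H(\MM\,\|\,\PP)\le I(\MM\,\|\,\PP)\qquad\text{for all }\MM.
\end{equation}
If $Q\in\Pi$ and $nQ$ is integer valued, the number of permutations with $\pi_\sigma=Q$ is
\[
\frac{\prod_x(n\mu(x))!\,\prod_y(n\nu(y))!}{\prod_{x,y}(nQ(x,y))!}=n!\,e^{-nH(Q\|R)+o(n)},
\]
uniformly in $Q$, by Stirling's formula. There are polynomially many such $Q$. They become dense in $\Pi$, because a matrix with integer row and column sums can be rounded entrywise without changing those sums. Consequently $\sum_\sigma e^{-nF(\pi_\sigma)}=n!\,e^{-nV_\star+o(n)}$.

Fix $P\in\Pi$ with positive density $p$, and let $\MM(\sigma)\propto\prod_ip_{i\sigma_i}$. This is the Gibbs law of a linear cost whose free energy is $H(\cdot\,\|\,P)$. By the same count, its normalizing constant is $n!\,e^{o(n)}$, and $\pi_\sigma\to P$ in probability under $\MM$. Hence
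\begin{equation}\label{eq:limitH}
\frac1nH(\MM\,\|\,\PP)=\E_\MM\bigl[\langle\log p,\pi_\sigma\rangle+F(\pi_\sigma)\bigr]-V_\star+o(1)\longrightarrow V(P)-V_\star.
\end{equation}
Let $\eta=\log(dP/dT(P))$ and $f=\MM/\PP$. By \eqref{eq:ratio} and Lemma~\ref{lem:scaling},
\[
-\nabla_{ik}\log f=\eta_{i\sigma_i}+\eta_{k\sigma_k}-\eta_{i\sigma_k}-\eta_{k\sigma_i}+O\bigl(\|\pi_\sigma-P\|+1/n\bigr).
\]
Inserting this in \eqref{eq:omega}, we find
\[
\limsup\frac1nI(\MM\,\|\,\PP)\le C\,\langle\omega(|\eta|),P+R\rangle\le C\,\cD(P).
\]
The last inequality uses $R\le e^{4L}T(P)$ and $(1+e^\eta)\,\omega(|\eta|)\le4\Psi(e^\eta,1)$. With \eqref{eq:assumed} and \eqref{eq:limitH}, it gives $\kappa(V(P)-V_\star)\le C\,\cD(P)$. If the density of $P$ vanishes somewhere, this holds because $\cD(P)=\infty$.

It remains to prove uniqueness. Let $P$ be a minimizer of $V$. It has positive density by Proposition~\ref{prop:macro}(i), and the corresponding law $\MM$ satisfies $H(\MM\,\|\,\PP)=o(n)$ by \eqref{eq:limitH}. For $\|\psi\|_\infty\le1$ we also have $\E_\MM\Lambda_{\psi,P}=o(n)$. By \eqref{eq:assumed} and \eqref{eq:Lpsi}, Lemma~\ref{lem:transport} applies with reference law $\PP$ and gives $\E_\PP\Lambda_{\psi,P}=o(n)$. Thus $\pi_\sigma\to P$ in probability under $\PP$. At most one coupling can have this property.
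\end{proof}

\end{document}
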